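# An Optimal Min/Max First Stage for Two-Stage Top-K

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the first stage of two-stage Top-$K$ selection, which reduces $N$ inputs to a short list of candidates by a fixed, branch-free sequence of operations. Samaga et al. (2026) keep the top $K'$ elements of each bucket and leave open how much better a first stage can be. We answer this question, up to constant factors, for all first stages built from $\min$ and $\max$. We give: (i) a deterministic first stage that returns at most $2K$ candidates, never misses a top-$K$ element, and uses $O(\log\log K)$ operations per element, exponentially fewer than any comparator network; (ii) a matching lower bound; and (iii) the full trade-off between cost and recall. Recall $1-\varepsilon$ costs $\Theta(\log\log \tau)$ operations per element, where $\tau=\min\{K,1/\varepsilon\}$ for worst-case inputs and $\tau=\min\{K,\log(1/\varepsilon)/\log(N/K)\}$ for randomly ordered inputs.

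## 1 Introduction

On accelerators, finding the $K$ largest entries of a matrix product can take longer than computing the product. Chern et al. (2022) therefore split the task in two. A cheap first stage keeps the maximum of each bucket, and a second stage sorts the survivors. Samaga et al. (2026) and Key et al. (2024) keep $K'$ elements per bucket, which buys recall at a cost linear in $K'$. We call this *the original algorithm*.

Samaga et al. close by suggesting that other first stages might do better. A kernel fused with a matrix multiplication has a fixed budget of vector operations per element. The underlying question is thus how much recall a given budget can buy.

The bucketed first stages are *comparator networks*. They replace pairs of values by their maximum and minimum, so each input stays on exactly one wire. An argument of Alekseev (1969) limits all such networks. In particular, they need $\Omega(\log K)$ operations per element to never miss.

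A first stage does not have to keep exactly one copy of each input. A register can be read many times, and the second stage can easily remove repeated candidates. *Our main result is that this freedom reduces the cost per element exponentially, and that no further asymptotic reduction is possible with $\min$ and $\max$.*

**Algorithmically**, we start from a scheme that resolves collisions between blocks of inputs in $L=O(\log K)$ rounds. We run these rounds on only one value per block. A new multiplexer, based on modular arithmetic in unary, then carries out the data movement of all $L$ rounds with $O(\log L)$ operations per element.

**Conversely**, we prove that a min/max circuit with $c$ operations per element misses an element at some rank $2^{2^{O(c)}}$. The proof also bounds the probability of a miss, so it gives matching lower bounds for worst-case and expected recall at every recall target.

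## 2 Background

### 2.1 Min/max circuits

A *circuit* is a straight-line program of binary $\min$ and $\max$ gates, applied to its inputs and the padding constant $-\infty$. Every value may be read any number of times. The *size* is the number of gates. We assume that the inputs are distinct, as they are when ties are broken by index. Logarithms are base 2 unless indicated.

We analyze circuits on 0/1 inputs, where $\min$ is AND, $\max$ is OR, and padding is $0$. For a set $S$ of input positions, let $g(S)$ be the value of wire $g$ on the indicator vector of $S$. A wire is *on* if its value is 1. Let $\Phi(S)$ count the outputs that are on.

A *step* $(S,i)$ adds a position $i\notin S$ to $S$. It is *lost* if $\Phi(S\cup\{i\})=\Phi(S)$. A *chain* of length $k$ is a sequence of $k$ consecutive steps starting from $\emptyset$.

**Lemma 1.** *Let $S_j$ be the set of positions of the $j$ largest inputs. The $j$-th largest input appears among the outputs if and only if the step from $S_{j-1}$ to $S_j$ is not lost.*

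*Proof.* Thresholding commutes with $\min$ and $\max$. Hence $\Phi(S_j)$ counts the outputs that are at least as large as the $j$-th largest input. ∎

### 2.2 Standard tools

We use the following results.

- **Sorting** (Ajtai, Komlós and Szemerédi, 1983). A network of $O(n\log n)$ comparators sorts $n$ wires.
- **Halvers** (Ajtai et al., 1983; Paterson, 1990). For even $n$ and $0<\eta<1/2$, there is a network of $O(n/\eta^2)$ comparators that, given any $k\le n/2$ ones, leaves at most $\eta k$ of them in the lower half of its wires.
- **Harris's inequality** (Harris, 1960). Increasing events of independent bits satisfy $\Pr[\bigcap_j E_j]\ge\prod_j\Pr[E_j]$.
- **Hypergeometric tails** (Hoeffding, 1963). If $Y$ is hypergeometric with mean at most $\mu$ and $0<\beta\le1$, then $\Pr[Y\ge(1+\beta)\mu]\le e^{-\beta^2\mu/3}$.

### 2.3 Unary arithmetic

We represent an integer $a\in[0,R]$ by the $R$ wires $[a\ge1],\dots,[a\ge R]$. Multiplying by a positive integer $d$ repeats each wire $d$ times, and $\lfloor a/d\rfloor$ selects every $d$-th wire. Neither uses a gate. The maximum of two such numbers takes $R$ gates. A sum of numbers whose ranges total $R$ takes $O(R\log R)$ gates, by sorting their wires together. Arithmetic of this kind is familiar from SAT encodings (Eén and Sörensson, 2006).

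## 3 Problem Setup

A *first stage* is a circuit with $N$ inputs and at most $M$ outputs, called *candidates*.

**Recall.** The recall is the fraction of the $K$ largest inputs that appear among the candidates. For $\varepsilon\in[0,1/2]$ we consider two guarantees, each with a parameter $\tau$.

- *Worst case:* the recall is at least $1-\varepsilon$ on every input. Here $\tau=\min\{K,1/\varepsilon\}$.
- *Random order:* the expected recall is at least $1-\varepsilon$ when the inputs are in uniformly random order. This is the guarantee studied by Samaga et al. Here $\tau=\min\{K,\log(1/\varepsilon)/\log(N/K)\}$.

For $\varepsilon=0$ the guarantees coincide and $\tau=K$. We then call the first stage *lossless*.

**Objective.** We want the smallest size that meets the guarantee. We write $\Lambda(\tau)=\log\log(\tau+4)$, which is at least 1.

## 4 Related Work

Bucketed selection appears in Chen et al. (2020), Chern et al. (2022), Key et al. (2024) and Samaga et al. (2026). Haepers et al. (2026) chain several nested bucketing stages, an idea that we use in Appendix A.6. All of these schemes can be written as comparator networks.

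For comparator networks, exact selection of $K\le N/2$ elements has size $\Theta(N\log(K+1))$ (Alekseev, 1969; Yao, 1980; Ajtai et al., 1983). Leighton, Ma and Suel (1997) determine the size of networks that select correctly on most permutations, which is $\Theta(N\log\log N)$ for $K=N/2$. Their double logarithm comes from allowing errors on random inputs. Ours holds with no errors on any input.

Min/max circuits are equivalent to monotone Boolean circuits. Sergeev (2021) computes the $K$-th threshold function, for fixed $K$, with at most $2N\log K+o(N)$ monotone gates. Krapivin et al. (2026) give recent bounds for $K=2$. We know of no published lossless first stage with $o(N\log K)$ min/max gates, and of no published superlinear lower bound for first stages in this model.

With negation, selection among $N$ words of $w\ge\log N$ bits takes $O(Nw)$ Boolean gates (Asharov, Lin and Shi, 2021). Our lower bound therefore does not extend to arbitrary logic on comparison masks. Their construction builds on the expander-based collision resolution of Pippenger (1996), which is also the model for Step 2 of our algorithm.

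## 5 The Original Algorithm

The original algorithm keeps a sorted list of $K'$ values for each bucket. Each arriving element is inserted, and the smallest of the $K'+1$ values is dropped. Samaga et al. implement this with $5K'-2$ operations per element.

The following consequence of Alekseev's argument is our baseline. Its short proof is in Appendix A.1.

**Proposition 1.** *Let $K,M\le N/3$, and consider either guarantee. The original algorithm needs $K'\ge\tau/2-1$. A comparator network with at most $cN$ comparators, for a positive integer $c$, needs $8^c\ge\tau/2$.*

In a comparator network, a large value that reaches a discarded wire is gone. In a circuit, another copy of it may survive.

## 6 Method

Section 6.1 gives the construction, Section 6.2 states its guarantees and the lower bound, and Section 6.3 treats fusion and the second stage. We fix a slack $\gamma\in(0,1]$. Constants in upper bounds may depend on $\gamma$.

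### 6.1 Algorithm

We need two components, both obtained by standard methods in Appendix A.2.

**Lemma 2 (collector).** *For every $n$, integer capacity $\kappa\ge0$ and number of rounds $r\ge1$, there is a comparator network on $n$ wires, of size $O(nr)$, with the following property. Its outputs are divided into at most $(1+\gamma/3)\kappa$ kept wires and the remaining residual wires. An input with $k\le\kappa$ ones turns on at most $k/2^r$ residual wires.*

**Lemma 3 (partitions).** *Let $m\ge2$ divide $U$. There are eight partitions of $\{1,\dots,U\}$ into groups of size $m$ with the following property. In every set $X$ with $|X|\le U/(2^{12}m^2)$, at most $|X|/2$ members share each of their eight groups with some other member of $X$.*

Given $K\le N$ and $\varepsilon\in(0,1/2]$, set
$$L=\max\{30,\ \lceil1/\gamma\rceil,\ \lceil2\log(2/\varepsilon)\rceil\},\qquad Q=2^{12}L^7 .$$
We describe the circuit on 0/1 inputs. The same wiring is used on real inputs.

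**Step 1: Collect most of the large elements.** Apply a collector with capacity $K$ and $\lceil\log Q\rceil$ rounds. Its kept wires are candidates. If $K<Q$, stop.

**Step 2: Sort blocks and assign levels.** Pad the residual wires to $n=L^5\lceil N/L^5\rceil\le2N$ wires, and cut them into $U=n/L^3$ blocks of size $L^3$. Sort each block $u$ to obtain its number of ones, $c_u$, in unary. Take the partitions of Lemma 3 with $m=L^2$, and define
$$X_1=\{u:c_u\ge1\},$$
$$X_{j+1}=\{u\in X_j:\text{each of the eight groups of }u\text{ has at least two members in }X_j\}.$$
The *level* $\ell_u$ is the number of $j\le L$ with $u\in X_j$. The wires $[u\in X_j]$ represent it in unary.

**Step 3: Multiplex each group.** For each group of each partition, with $v$ ranging over the group, compute in unary
$$
\begin{aligned}
\lambda&=\max_v\ell_v,\\
w_v&=\max\bigl\{c_v+L^2\ell_v,\ \ L^2\lfloor c_v/L^2\rfloor+L^2\lambda\bigr\},\\
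h&=\max_v\bigl(\lfloor c_v/L\rfloor+L^2\ell_v\bigr),\\
z&=\sum_v w_v+(L^2-L)\,h .
\end{aligned}
$$
Here $w_v,h\le2L^3$, so $z\le4L^5$. Forward only the $4L^4$ wires $[z\ge s]$ with $1\le s\le4L^5$ and $(s\bmod L^2)<L$. In addition, forward the flag $[c_u\ge1]$ of every block once.

**Step 4: Collect again.** Apply a collector with capacity $\lfloor\gamma K/2\rfloor$ and $L$ rounds to the forwarded wires. Its kept wires are the remaining candidates.

### 6.2 Analysis

Step 3 forwards only a $1/L$ fraction of the wires of $z$. The next lemma shows that these wires still register every change in the block of highest level.

**Lemma 4 (multiplexer).** *Suppose that $\ell_u>\ell_v$ for all other blocks $v$ of a group. If $c_u$ increases by one, while the other counts and all levels stay fixed, then a forwarded wire $[z\ge s]$ of this group turns on.*

*Proof.* For $v\ne u$ we have $\ell_v\le\lambda-1$, so
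$$c_v+L^2\ell_v<L^2\lfloor c_v/L^2\rfloor+L^2\lambda .$$
Thus $w_v$ is a multiple of $L^2$, whereas $w_u=c_u+L^2\lambda$. Since $\lfloor c_v/L\rfloor\le L^2$ for every $v$, we also have $h=\lfloor c_u/L\rfloor+L^2\lambda$. Therefore
$$z\equiv c_u-L\lfloor c_u/L\rfloor \pmod{L^2}.$$
The right side lies in $[0,L)$, so $(z\bmod L^2)<L$ for every value of $c_u$.

Increasing $c_u$ increases $w_u$ and decreases nothing. Hence $z$ rises to some value $z'$ with $(z'\bmod L^2)<L$, and the forwarded wire $[z\ge z']$ turns on. ∎

The term $(L^2-L)h$ acts as a subtraction modulo $L^2$, although a min/max circuit cannot subtract. The price is that many forwarded wires hold repeated values. Step 1 leaves so few ones that the repeats are affordable.

**Theorem 1.** *Let $K\le N$ and $\varepsilon\in(0,1/2]$. The circuit of Section 6.1 has size $O(N\Lambda(1/\varepsilon))$ and at most $(1+\gamma)K$ outputs. Every chain of length $k\le K$ loses at most $\varepsilon k$ steps, and $\Phi(S)\le(1+\gamma)|S|$ for every $S$. In particular, $\varepsilon=1/(K+1)$ gives a lossless first stage of size $O(N\Lambda(K))$.*

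The proof is in Appendix A.3. Both lower bounds come from the following lemma, proved in Appendix A.4. For a positive integer $c$, put
$$\Gamma(c)=(64c)^{2^{16c+4}},$$
so that $\log\log\Gamma(c)=O(c)$.

**Lemma 5.** *Consider a circuit with $n$ inputs, at most $cn$ gates and at most $n/2$ outputs, in which the constants 0 and 1 are allowed. Let $0<p\le1/2$. Choose $i\in\{1,\dots,n\}$ uniformly, and put each $j<i$ into $S$ independently with probability $p$. Then the step $(S,i)$ is lost with probability at least $p^{\Gamma(c)}$.*

We can now state the main result.

**Theorem 2.** *Let $(1+\gamma)K\le M\le N/3$ and $\varepsilon\in[0,1/2]$. The smallest first stage that meets the recall target $1-\varepsilon$ has size*
$$\Theta\bigl(N\log\log(\tau+4)\bigr),\qquad
\tau=\begin{cases}\min\{K,\ 1/\varepsilon\}&\text{in the worst case,}\\[3pt]
\min\Bigl\{K,\ \dfrac{\log(1/\varepsilon)}{\log(N/K)}\Bigr\}&\text{in random order.}\end{cases}$$
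*The lower bounds hold with absolute constants whenever $K,M\le N/3$.*

Appendix A.5 proves the lower bounds and Appendix A.6 the upper bounds.

**Remark.** The lower-bound proof uses only Lemma 1, monotonicity and the number of wires. It therefore also applies to gates of any fan-in that return an order statistic of their operands, such as cross-lane maxima or medians, if each gate is charged for its number of operands.

### 6.3 Implementation

Take $\gamma=1$ and the lossless setting.

**Fusion.** A fused kernel must consume its input as it is produced. Suppose that $N\ge T:=K\lceil\log 2K\rceil$, and read the input in tiles of size $T$, padding the last one. Apply the lossless circuit to each tile. Maintain the $2K$ largest tile outputs, counted with multiplicity, by sorting at most $4K$ values after each tile. This sort costs $O(T)$ gates.

Each tile circuit satisfies $\Phi(S)\le2|S|$. So at most $2K$ tile outputs in total are as large as the $K$-th largest input, and none of them is dropped. The first stage thus runs in one pass, with $O(\Lambda(K))$ operations per element and $O(T\Lambda(K))$ registers.

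**Second stage.** Sort the candidates, replace every entry that equals its predecessor by $-\infty$, and sort again. Exact sorted Top-$K$ then takes $O(N\Lambda(K)+K\log K)$ min/max gates and only $O(K)$ equality tests and selects.

## 7 Results and Discussion

Table 1 compares the three classes of first stage. Each row of the table gives a bound that is the logarithm of the one above it.

**Table 1: Operations per element under either recall guarantee.**

| First stage | Operations per element | Source |
|---|---|---|
| Original algorithm | $\Omega(\tau)$ | Proposition 1 |
| Any comparator network | $\Omega(\log\tau)$ | Proposition 1 |
| Best min/max circuit | $\Theta(\log\log\tau)$ | Theorem 2 |

Theorem 2 can also be read as a statement about a fixed budget of $c$ operations per element, for $c$ above a constant. The smallest achievable miss rate is
$$2^{-2^{\Theta(c)}}\ \text{ in the worst case},\qquad (K/N)^{2^{2^{\Theta(c)}}}\ \text{ in random order},$$
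until it drops to zero at $c=\Theta(\log\log K)$.

The number of candidates matters little. Allowing $N/3$ candidates instead of $2K$ saves at most a constant factor in the first stage.

The theorem also gives the cost of dropping the random-placement assumption, which Samaga et al. list as a limitation. For fixed $K/N$ and $\varepsilon\ge1/K$, the cost per element rises from $\Theta(\log\log\log(1/\varepsilon))$ to $\Theta(\log\log(1/\varepsilon))$.

## 8 Conclusion

We determined, up to constant factors, the number of min/max operations that a Top-$K$ first stage needs at every recall target of at least $1/2$. The optimal circuits duplicate values, and they are exponentially cheaper per element than any comparator network.

**Limitations and Future Work.** These results are asymptotic, and we claim no speedup on present hardware. The construction uses AKS networks and partitions shown to exist by a probabilistic argument, and its constants are very large. The cost model also ignores data movement between lanes. Finally, the second stage uses $O(K)$ equality tests to remove repeats. We do not show that min/max gates alone can remove them within the same size bound.

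## A Appendix

### A.1 Proof of Proposition 1

Following Alekseev, label every input 0. At a comparator with input labels $a$ and $b$, label the max output $\min(a,b)$ and the min output $\max(a,b)+1$. By induction, a wire with label $a$ can be turned on by at most $2^a$ inputs. The final labels sum to the number of comparators, so at most $N/3$ of them exceed $3c$.

At least $2N/3$ wires are discarded. Hence at least $N/3$ discarded wires can each be turned on by $w=8^c$ inputs. For the original algorithm, the same holds with $w=K'+1$.

It remains to show that $\tau\le2w$. This is immediate if $K<w$, so let $K\ge w$.

In the worst case, $K$ inputs can turn on $\lfloor K/w\rfloor\ge K/(2w)$ discarded wires. Hence $\varepsilon\ge1/(2w)$.

In random order, each of these wires holds a top-$K$ value with probability at least
$$\binom Kw\Big/\binom Nw\ge\Bigl(\frac{K}{eN}\Bigr)^w\ge\Bigl(\frac KN\Bigr)^{2w}.$$
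There are at least $N/3\ge K$ such wires, so $\varepsilon\ge(K/N)^{2w}$. ∎

### A.2 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* We first describe one round, applied to $n'\le n$ wires that carry at most $k\ge1$ ones. If $n'\le k$, keep all of them. Otherwise, pad with zeros to $k2^d<2n'$ wires. For $j=1,\dots,d$, apply a halver with $\eta_j=\gamma/(8j^2)$ to the current wires and continue with their upper half. Keep the final $k$ wires.

Each halver has at least $2k$ wires, so its guarantee applies. The fraction of ones not kept is at most $\sum_j\eta_j<\gamma/4$. The size is $\sum_jO(j^4n/2^j)=O(n)$. A comparator with a constant-zero input only permutes its wires, so the padding ends in fixed positions and can be deleted.

For $j=0,\dots,r-1$, run a round with $k=\lfloor\kappa(\gamma/4)^j\rfloor$ on the wires not yet kept. By induction, these wires carry at most a $(\gamma/4)^j$ fraction of the original ones, and hence at most $k$ ones. Rounds with $k=0$ can therefore be omitted. At the end, at most a $(\gamma/4)^r\le2^{-r}$ fraction of the ones remains. The number of kept wires is at most $\kappa/(1-\gamma/4)\le(1+\gamma/3)\kappa$. ∎

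*Proof of Lemma 3.* Choose the eight partitions independently and uniformly. Fix a set $X$ of size $s\le U/(2^{12}m^2)$. If $X$ violates the conclusion, it meets fewer than $3s/4$ groups of each partition.

Generate one partition by placing the members of $X$, one at a time, in uniformly random free positions. After $j$ placements, the next member lands in a group already met with probability at most
$$\frac{j(m-1)}{U-j}\le\frac{sm}{U}.$$
The probability of at least $s/4$ such repeats is at most $2^s(sm/U)^{s/4}$. So some set of size $s$ violates the conclusion with probability at most
$$\Bigl(\frac{eU}{s}\Bigr)^s\,2^{8s}\Bigl(\frac{sm}{U}\Bigr)^{2s}=\Bigl(\frac{256\,e\,m^2s}{U}\Bigr)^s\le\Bigl(\frac e{16}\Bigr)^s .$$
The sum over $s\ge1$ is less than 1. ∎

### A.3 Proof of Theorem 1

Fix a chain of length $k\le K$. At its end, at most $k/Q$ residual wires of Step 1 are on. If $K<Q$, there are none, and all claims follow from Lemma 2. Assume from now on that $K\ge Q$.

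**Size.** Step 1 and the sorting of the blocks each take $O(N\log L)$ gates. Testing whether at least two of $m$ wires are on takes $O(m)$ gates, so all levels together take $O(UL)=O(N)$ gates.

In one group, each $w_v$ and each term of $h$ has range at most $2L^3$ and takes $O(L^3\log L)$ gates. The maxima defining $\lambda$ and $h$ take $O(L^5)$ gates, and the sum $z$ takes $O(L^5\log L)$. There are $8n/L^5$ groups, so Step 3 takes $O(N\log L)$ gates.

Step 3 forwards $32n/L+U=O(N/L)$ wires. The $L$ rounds of Step 4 therefore take $O(N)$ gates. The total is $O(N\log L)=O(N\Lambda(1/\varepsilon))$.

**Outputs.** The number of candidates is at most
$$(1+\gamma/3)(K+\gamma K/2)\le(1+\gamma)K .$$

A group whose blocks are all empty has $z=0$. At most $k/Q$ blocks are nonempty, and each lies in eight groups. The number of forwarded wires that are on is thus at most
$$(1+32L^4)\,\frac kQ\le\frac{k}{2L}\le\frac{\gamma k}{2}.\tag{1}$$
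This is within the capacity of Step 4. Collectors preserve the number of ones, so $\Phi(S)\le(1+\gamma)|S|$ for $|S|\le K$. For larger $S$, the same bound follows from the number of outputs.

**Lost steps.** Each step of the chain turns on exactly one output of the first collector. If that wire is kept, the step is not lost. Otherwise exactly one count $c_u$ increases by one. We call such a step *silent* if it turns on no forwarded wire.

We claim that a silent step has $u\in X_{L+1}$. If block $u$ was empty, its flag turns on, so the step is not silent. If it was nonempty, the step changes none of the sets $X_j$ and none of the levels. Suppose that $u\notin X_{L+1}$, and put $j=\ell_u$. Then $u\in X_j\setminus X_{j+1}$, so $u$ is the only member of $X_j$ in one of its groups. All other blocks of that group have level below $j$. By Lemma 4, the step is not silent. This proves the claim.

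The sets $X_j$ only grow along the chain. At its end,
$$|X_1|\le \frac kQ\le \frac nQ=\frac{U}{2^{12}m^2}.$$
Lemma 3 then gives $|X_{j+1}|\le|X_j|/2$ for every $j$, so $|X_{L+1}|\le k/2^L$. Each block receives at most $L^3$ steps. Since $L^3\le2^{L/2}$ for $L\ge30$, the number of silent steps is at most
$$L^3k/2^L\le k\,2^{-L/2}\le\varepsilon k/2 .$$

A step that turns on a forwarded wire also turns on an output of the second collector. It can be lost only if that output is residual. By (1) and Lemma 2, at most $k/2^L\le\varepsilon k/2$ residual wires of Step 4 turn on during the whole chain. In total, at most $\varepsilon k$ steps are lost.

For $\varepsilon=1/(K+1)$ this number is less than 1, so the circuit is lossless by Lemma 1. ∎

### A.4 Proof of Lemma 5

We give each node a weight, which is a probabilistic analogue of Alekseev's label. We then find a scale at which many inputs are enclosed by nodes that are either easy to turn on beforehand or very unlikely to turn on at all.

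**Setup.** Regard the inputs and gates as nodes of a directed graph. Constants never change and are left out of the graph. Insert copy nodes so that every node has at most two successors. This adds at most $2cn$ nodes, so there are at most $4cn$ in total. Put $r=16c$.

Let $A$ contain each position independently with probability $p$, and let $A_i=A\cap\{1,\dots,i\}$. For a node $g$ and $0\le i\le n$, define $\omega_i(g)\in[0,\infty]$ by
$$\Pr[g(A_i)=1]=p^{\omega_i(g)} .$$
Since $g$ is monotone, $\omega_i(g)$ is nonincreasing in $i$.

**Choosing a scale.** Let $B_i$ be the set of nodes at directed distance at most $r$ from input $i$. Then $|B_i|<2^{r+1}$. Consider the $J=2^{r+4}$ disjoint intervals $(W,4rW]$ with $W=(4r)^j$ and $0\le j<J$. For each $i$, at most one eighth of these intervals contain a number $\omega_i(g)$ with $g\in B_i$. By averaging, we can fix $W$ so that at least $7n/8$ positions $i$ satisfy:

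(a) no $g\in B_i$ has $W<\omega_i(g)\le4rW$.

Say that $g$ *crosses at $i$* if $\omega_i(g)\le W<\omega_{i-1}(g)$. Each node crosses at no more than one position. So there are at most $n/2$ positions at which an output crosses, and at most $4cn/r=n/4$ positions at which more than $r$ nodes cross. It follows that at least $n/8$ positions $i$ satisfy (a) together with:

(b) no output crosses at $i$;

(c) at most $r$ nodes cross at $i$.

**Enclosing an input.** Fix such an $i$. The input node $i$ crosses at $i$, because its weight falls from $\infty$ to $1\le W$. Let $R$ be the set of nodes reachable from it along paths whose nodes all cross at $i$. Let $\partial R$ be the set of successors of nodes of $R$ that lie outside $R$. By (c), we have $|\partial R|\le2r$ and $\partial R\subseteq B_i$.

No node of $\partial R$ crosses at $i$, since it would then belong to $R$. By (a), every $g\in\partial R$ is therefore of one of two kinds.

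- It is *light*, meaning $\omega_{i-1}(g)\le W$. Then $\Pr[g(A_{i-1})=1]\ge p^W$.
- It is *heavy*, meaning $\omega_i(g)>4rW$. Then $\Pr[g(A_{i-1}\cup\{i\})=1]\le\Pr[g(A_i)=1]/p\le p^{4rW-1}$.

Let $E$ be the event that all light nodes are on at $A_{i-1}$ and all heavy nodes are off at $A_{i-1}\cup\{i\}$. Harris's inequality for the light nodes and a union bound for the heavy nodes give
$$\Pr[E]\ge p^{2rW}-2r\,p^{4rW-1}\ge\tfrac12\,p^{2rW}.$$
The last inequality uses $p\le1/2$, $W\ge1$ and $r\ge16$.

On the event $E$, no node of $\partial R$ changes when $i$ is added to $A_{i-1}$. Every node that changes is reached from input $i$ by a path of nodes that change, so it lies in $R$. By (b), the set $R$ contains no output. Hence the step $(A_{i-1},i)$ is lost.

Averaging over $i$, the probability of a lost step is at least
$$\tfrac1{16}\,p^{2rW}\ge p^{4rW}\ge p^{(4r)^J}=p^{\Gamma(c)} .\qquad∎$$

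### A.5 Proof of Theorem 2: lower bounds

Let a first stage have $\sigma$ gates, and let $K,M\le N/3$. At most $M+2\sigma$ input positions are outputs or are read by a gate. The expected recall in random order is therefore at most $(M+2\sigma)/N$. Under either guarantee it is at least $1/2$, so $\sigma\ge N/12$.

Put $c=\lceil\sigma/N\rceil$, which is at most $13\sigma/N$. It suffices to show that $\Lambda(\tau)=O(c)$.

**Worst case.** Let $\Gamma=\Gamma(2c)$. Take any set $P$ with $|P|<K$, and fix its inputs to 1. The restricted circuit has $n\ge2N/3$ inputs, at most $2cn$ gates and at most $n/2$ outputs.

This circuit has a lost step $(S,i)$ with $|S|\le\Gamma$. Otherwise the probability in Lemma 5 would be $O(p^{\Gamma+1})$ as $p\to0$ with the circuit fixed, which contradicts the lemma.

So any chain of length less than $K$ can be extended by at most $\Gamma+1$ steps, the last of which is lost. Repeating this gives a chain of length $K$ with at least $\lfloor K/(\Gamma+1)\rfloor$ lost steps. Every chain arises from some ordering of real inputs. By Lemma 1, either $K\le\Gamma$ or $\varepsilon\ge1/(2\Gamma+2)$. In both cases $\tau\le2\Gamma+2$, and so $\Lambda(\tau)=O(c)$.

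**Random order.** Let $q_s$ be the fraction of steps $(S,i)$ with $|S|=s$ that are lost. By Lemma 1, the guarantee says that $\sum_{s<K}q_s\le\varepsilon K$.

Put $\delta=K/N\le1/3$ and $p=\delta^3$. Apply Lemma 5 after numbering the inputs uniformly at random. Conditioned on $|S|=s$, the resulting step is uniform among the steps with $|S|=s$. Therefore
$$\delta^{3\Gamma(c)}\le\sum_{s<K}\Pr[|S|=s]\,q_s+\Pr[|S|\ge K].\tag{2}$$

The quantity $p\Pr[\mathrm{Bin}(j,p)=s]$ is the probability that the $(s+1)$-th success in independent trials occurs at trial $j+1$. These events are disjoint for different $j$, so
$$\Pr[|S|=s]=\frac1N\sum_{j=0}^{N-1}\Pr[\mathrm{Bin}(j,p)=s]\le\frac1{Np}.$$
We also have
$$\Pr[|S|\ge K]\le\binom NKp^K\le(e\delta^2)^K\le\delta^K .$$
By the definition of $\tau$, both $\varepsilon$ and $\delta^K$ are at most $\delta^\tau$. Substituting in (2) gives
$$\delta^{3\Gamma(c)}\le\varepsilon\delta^{-2}+\delta^K\le2\delta^{\tau-2}\le\delta^{\tau-3}.$$
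Thus $\tau\le3\Gamma(c)+3$, and again $\Lambda(\tau)=O(c)$. ∎

### A.6 Proof of Theorem 2: upper bounds

For the worst case, apply Theorem 1 with error $\varepsilon$ if $\varepsilon\ge1/K$, and use its lossless circuit otherwise.

For random order, put $\rho=N/K$ and $t=\log(1/\varepsilon)/\log\rho$. If $t\ge K$, use the lossless circuit. Assume from now on that $t<K$. We construct a circuit with at most $(1+\gamma)^3K$ outputs. Replacing $\gamma$ by $\gamma/7$ then gives the theorem.

A *filter of capacity $\kappa$* is the lossless circuit of Theorem 1 with $K=\kappa$, or the identity if there are at most $\kappa$ inputs. It has the following properties.

- It uses $O(\Lambda(\kappa))$ gates per input and has at most $(1+\gamma)\kappa$ outputs.
- It satisfies $\Phi(S)\le(1+\gamma)|S|$ for every $S$.
- It satisfies $\Phi(S)<\Phi(S')$ whenever $S\subsetneq S'$ and $|S'|\le\kappa$.

**Construction.** Set
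$$\mu=1+12\gamma^{-2}\ln(2/\varepsilon),\qquad B=\max\{1,\lfloor K/\mu\rfloor\},\qquad\kappa=\lceil4t\rceil+1 .$$
Split the inputs into $B$ *large buckets* whose sizes differ by at most one.

If $\rho\ge e^4$, split each large bucket into as few *small buckets* of size at most $\lceil\kappa\sqrt\rho\rceil$ as possible, and apply a filter of capacity $\kappa$ to each. If $\rho<e^4$, omit this layer.

For each large bucket, of original size $s$, apply a filter of capacity $\lfloor(1+\gamma)^2s/\rho\rfloor$ to the wires that come from it. These filters have at most $(1+\gamma)^3K$ outputs in total.

**Size.** The first layer uses $O(N\Lambda(t))$ gates and has at most $2N/\sqrt\rho+2\kappa B$ outputs. We have $\kappa B=O(K)$. This follows from $t<K$ when $B=1$, and from $\kappa=O(\mu)$ when $B\ge2$. Hence the second layer has $O(N/\sqrt\rho)$ inputs. The same is true when the first layer is omitted.

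The capacities in the second layer are $O(\mu)=O(1+t\log\rho)$. Its size is therefore
$$O\Bigl(\frac N{\sqrt\rho}\bigl(\Lambda(t)+\Lambda(\log\rho)\bigr)\Bigr)=O(N\Lambda(t)).$$

**Recall.** Fix one of the top $K$ elements and condition on its position. Let its large bucket have size $s$. We claim that the element is a candidate unless one of the following events occurs:

1. its small bucket, if there is one, holds more than $\kappa$ top-$K$ elements;
2. its large bucket holds more than $(1+\gamma)s/\rho$ top-$K$ elements.

If event 1 does not occur, the element's step strictly enlarges the set of wires that are on at the input of the second filter. If event 2 does not occur, that set has at most $(1+\gamma)^2s/\rho$ members, which is within the filter's capacity. The step is then not lost, and the claim follows from Lemma 1.

By a union bound over $\kappa$ other positions of the small bucket, event 1 has probability at most
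$$\binom{\lceil\kappa\sqrt\rho\rceil-1}{\kappa}\rho^{-\kappa}\le\Bigl(\frac e{\sqrt\rho}\Bigr)^{\kappa}\le\rho^{-\kappa/4}\le\rho^{-t-1/4}\le\frac\varepsilon2 .$$

Event 2 is impossible if $B=1$. If $B\ge2$, then $s/\rho\ge\mu-1\ge2/\gamma$. The number of other top-$K$ elements in the large bucket is hypergeometric with mean at most $s/\rho$. Event 2 forces this number to be at least $(1+\gamma/2)s/\rho$, which has probability at most
$$e^{-\gamma^2(\mu-1)/12}=\varepsilon/2 .$$

Each top-$K$ element is thus missed with probability at most $\varepsilon$, so the expected recall is at least $1-\varepsilon$. ∎
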